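# Honest Inference on the Means of Sparse High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the means of a sparse high-dimensional vector autoregression (VAR) can be inferred without a prior bound on the dependence. We give a self-certifying VAR multiplier bootstrap that is valid for every VAR with at most $s$ nonzero coefficients per equation, whatever its roots. Its intervals have oracle width when $T\gg s^2\psi^2\tau\log N$, where $\tau$ measures persistence and $\psi$ the cross-sectional spread of shocks. We prove that this sample size is necessary, up to a constant, when $N$ exceeds a power of $s$. With less data, no method gives a useful valid interval for even one mean, even if all roots and the error distribution are known.

## 1 Introduction

We study confidence intervals for the means of a sparse $N$-dimensional VAR observed over $T$ periods, where $N$ may far exceed $T$. Adamek, Smeekes and Wilms (2023), henceforth ASW, prove that a lasso-based VAR bootstrap is consistent in this setting. They assume that the companion matrix satisfies $\|\mathbb A^k\|_\infty\le\psi_N\theta^k$ with $\theta$ bounded away from one, and that the estimation error is small relative to $(1-\theta)^2/\psi_N$. In their simulations the method overrejects when the process is persistent.

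Bounds on the dependence also underlie Zhang and Wu (2017), Krampe, Kreiss and Paparoditis (2021) and Chang, Chen and Wu (2024). The user must take such a bound on trust, and without some restriction, useful inference is impossible even for one series (Pötscher, 2002; Preinerstorfer and Pötscher, 2016). Once the bound is granted, block and kernel methods need no sparsity. It is therefore natural to ask whether a sparse model can *replace* the bound.

We call intervals *honest* if their coverage holds uniformly over all VARs with at most $s$ nonzero coefficients per equation. We construct honest intervals and identify when they can be short. Consider data from $N$ independent AR(1) series with coefficient $\theta\ge1/2$. Under side conditions given below, short honest intervals exist if and only if

$$T(1-\theta)\gtrsim s^2\log N .$$

This has three consequences.

- Square-root sparsity is necessary even for inference on a single mean.
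- No bias correction or pretest can remove the difficulty with persistent data beyond this boundary.
- The $\ell_\infty$ norm in the assumption of ASW is essential. Honest inference can be impossible at a system with $s=3$ whose coefficient matrix has spectral norm at most $0.95$.

Inference that is uniform over persistence has been developed in fixed dimension by Müller (2014) and Holberg and Ditlevsen (2023). Cai and Guo (2017) establish a square-root barrier for regression coefficients. There the intervals lose their root-$T$ rate, whereas here they become uninformative. Chevillon, Hecq and Laurent (2018) and Schennach (2018) show that large systems can generate long memory, and Costa et al. (2026) give Cramér–Rao bounds for inference on stability. Our lower bound shows that a sparse system can hide a slow component from every test. Its construction starts from the bidiagonal chain in Example 1 of ASW. To our knowledge, neither side of the boundary was known.

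Section 2 introduces the procedure, Section 3 proves its uniform validity, and Section 4 bounds its width. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

*Notation.* For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_{\max}$ the largest absolute entry. For series, $\langle x,y\rangle_T=T^{-1}\sum_{t=1}^Tx_ty_t$ and $\|x\|_T^2=\langle x,x\rangle_T$. Bars denote averages over $t=1,\dots,T$. Spectral densities are normalized so that standard white noise has density one. With $K$ the lag order, $N\ge2$ and $T\ge3$, we put $\ell=\log(NKT)$ and $\eta=(\ell^5/T)^{1/4}$. The positive constants $c,C$ may change from line to line.

## 2 Certified Vector Autoregressive Bootstrap

### 2.1 The Model

Let $Y_t=(y_{t-1}',\dots,y_{t-K}')'$, $A=(A_1,\dots,A_K)$ and $J=(I,\dots,I)'\in\mathbb R^{NK\times N}$. We observe $y_{1-K},\dots,y_T$ from

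$$y_t-\mu=A(Y_t-J\mu)+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

Write $\Sigma_\epsilon=T^{-1}\sum_t\mathbb E\epsilon_t\epsilon_t'$, with diagonal entries $\sigma_{\epsilon,i}^2$. If $I-AJ$ is invertible, let

$$B=(I-AJ)^{-1},\qquad \Sigma=B\Sigma_\epsilon B',\qquad \sigma_j^2=\Sigma_{jj}.$$

Let $z$ be centered Gaussian with covariance equal to the correlation matrix of $\Sigma$, and let $Q_\alpha$ be the $1-\alpha$ quantile of $\|z\|_\infty$. An oracle who knew $\Sigma$ would report simultaneous intervals with half-widths $Q_\alpha\sigma_j/\sqrt T$.

### 2.2 Bootstrap Inference on the Means

The procedure computes from the data a bound $\hat\chi$ on the relative error of the fitted long-run dynamics. It widens the bootstrap intervals accordingly, and abstains if the bound is too large. Its inputs are the level $\alpha$, the sparsity bound $s$ and the constant $\nu$ of Assumption 1, which is one for i.i.d. Gaussian errors.

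**Algorithm 1 (Certified VAR multiplier bootstrap).**

1. Set $\tilde y_t=y_t-\bar y$ and $\tilde Y_t=Y_t-\bar Y$. Let $\hat d_k=\|\tilde Y_k\|_T$ and $\hat D=\operatorname{diag}(\hat d_k)$, and let $\hat\Omega$ be the sample correlation matrix of $Y_t$.
2. With $\lambda=20\nu\sqrt{\ell/T}$, let row $i$ of $\hat A$ minimize $\|\tilde y_i-a'\tilde Y\|_T+\lambda\|\hat Da\|_1$. Set $\hat\epsilon_t=\tilde y_t-\hat A\tilde Y_t$.
3. Set $\hat B=(I-\hat AJ)^{-1}$, $\hat\mu=\hat B(\bar y-\hat A\bar Y)$, $\hat u_t=\hat B\hat\epsilon_t$, $\hat\sigma_j=\|\hat u_j\|_T$ and $\hat S=\operatorname{diag}(\hat\sigma_j)$.
4. Compute
$$\hat\kappa=\sup_{M=M'}\{\Lambda_{\min}(M)-16s\|M-\hat\Omega\|_{\max}\},\qquad \hat\psi=\max_j\frac{\sum_i|\hat B_{ji}|\,\|\hat\epsilon_i\|_T}{\hat\sigma_j},$$
$$\hat\tau=(1+\|\hat D^{-1}J\hat S\|_\infty)^2,\qquad \hat\chi=48s\lambda\hat\psi\sqrt{\hat\tau}/\hat\kappa .$$
Set $\hat\chi=\infty$ if $\hat\kappa\le0$ or any of these quantities is undefined.
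5. If $\hat\chi>1/2$, report $\mathcal I_j=\mathbb R$ for all $j$ and stop.
6. With $\gamma_t$ i.i.d. $N(0,1)$, let $Q^*_\alpha$ be the conditional $1-\alpha$ quantile of $Q^*=\max_j|T^{-1/2}\sum_t\gamma_t\hat u_{j,t}|/\hat\sigma_j$.
7. Report $\mathcal I_j=[\hat\mu_j\pm\hat Q\hat\sigma_j/\sqrt T]$, where
$$\hat Q=(1+2\hat\chi)(Q^*_\alpha+8\hat\chi\sqrt\ell)+2\hat\chi\sqrt{T/\hat\tau}\,\|\hat D^{-1}(\bar Y-J\hat\mu)\|_\infty .$$

**Remark 1.** The statistic $Q^*$ is the studentized Beveridge–Nelson term of the ASW bootstrap. The fitted VAR is never iterated, so no stability correction is needed. Step 2 is the square-root lasso of Belloni, Chernozhukov and Wang (2011), and $\hat\kappa$ is the value of a semidefinite program. Certifying lasso-type error bounds from the observed design is an idea of Juditsky and Nemirovski (2011) and Gautier and Tsybakov (2011). The numerical constants are conservative.

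## 3 Uniform Validity

**Assumption 1.** The errors have mean zero and are independent of each other and of the presample values. The matrix $\Sigma_\epsilon$ is positive definite, and $\mathbb E\exp(u'\epsilon_t)\le\exp(\nu^2u'\Sigma_\epsilon u/2)$ for all $u$ and $t$.

**Assumption 2.** Each row of $A$ has at most $s$ nonzero entries.

**Theorem 1 (Honesty).** *Under Assumptions 1 and 2,*

$$\mathbb P(\mu_j\in\mathcal I_j\text{ for all }j)\ge1-\alpha-C\eta ,$$

*where $C$ depends only on $\nu$.*

The theorem places no condition on the roots or norms of $A$, the size of $s$, the condition number of $\Sigma_\epsilon$ or the initial values. The errors may be heteroskedastic. The proof rests on the exact identity

$$\hat\mu-\mu=B\bar\epsilon-B(\hat A-A)(\bar Y-J\hat\mu). \tag{2}$$

The first term is a mean of independent vectors. In the second, the last factor is observed and the unknown matrix in front of it is controlled by $\hat\chi$.

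## 4 Width of the Intervals

A procedure that always abstains is also honest. We now show that Algorithm 1 loses almost nothing when the true process is regular enough.

**Assumption 3.** The VAR is stable and $y_t$ is its stationary solution. The entries of $\Sigma_\epsilon^{-1/2}\epsilon_t$ are i.i.d. over coordinates and $t\in\mathbb Z$.

Let $f_j$ be the spectral density of $y_{j,t}$, and let $\kappa$ be the smallest eigenvalue of the correlation matrix of $Y_t$. Define

$$\tau=\max_j\frac{\sup_\omega f_j(\omega)}{\operatorname{Var}(y_{j,t})},\qquad \psi=\max_j\frac{\sum_i|B_{ji}|\sigma_{\epsilon,i}}{\sigma_j},\qquad \chi=\frac{s\psi}{\kappa}\sqrt{\frac{\tau\ell}{T}} .$$

Both $\tau$ and $\psi$ are at least one, and both may diverge. Under the assumptions of ASW, $\psi\le C\psi_N$.

**Theorem 2 (Oracle width).** *Let Assumptions 1–3 hold. There are $c,C$, depending only on $\nu$ and $\alpha$, such that the following holds when $\chi\le c$ and $\eta\le c$. With probability at least $1-C/T$, we have $\hat\chi\le C\chi\le1/2$ and*

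$$\max_j\left|\frac{\hat Q\hat\sigma_j}{\sigma_j}-Q_\alpha\right|\le C(\chi\sqrt\ell+\eta).$$

*Moreover, the simultaneous coverage is at most $1-\alpha+C(\chi\ell+\eta)$.*

If $Q_\alpha\asymp\sqrt\ell$, the ratio to the oracle width tends to one as soon as $\chi,\eta\to0$. If also $\chi\ell\to0$, the coverage is asymptotically exact. For $A=\theta I$ with $\theta\ge0$ and $\Sigma_\epsilon=I$, we have $\chi^2\asymp s^2\ell/\{T(1-\theta)\}$, so $\theta$ may approach one.

## 5 The Limits of Honest Inference

In this section $K=1$, the errors are i.i.d. $N(0,I)$, and $\mathbb P_{\mu,A}$ is the stationary law. Let $\mathcal A(s,\theta)$ be the set of matrices that satisfy Assumption 2 and have *all* eigenvalues equal to $\theta$.

We prove the lower bound at a family of simple systems in which $\tau$ and $\psi$ vary separately. Take a $b$-ary tree of depth $r$. Let $R_*$ be the matrix on its vertices with entry $\rho/\sqrt b$ in row $i$ and column $k$ when $k$ is a child of $i$, and zero otherwise. Its nonzero rows are orthogonal, so $\|R_*\|_2\le\rho$.

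Let $R$ be the $N\times N$ block-diagonal matrix consisting of a scalar zero, as many copies of $R_*$ as fit, and further zeros. Put

$$A_0=\theta I+(1-\theta)R .$$

For $r=0$ this is $\theta I$. The case $r=0$, $\theta=1/2$ is, up to scale, the most favorable simulation design of ASW.

**Theorem 3 (Impossibility).** *Fix $\rho\in(0,1)$. There are $c,C$, depending only on $\rho$, with the following property. Let $\theta\in[1/2,1)$, $r\ge0$, $2\le b<s$ and $q=s-1$, and suppose that*

$$q(b\rho^2)^r\ge C,\qquad qb^r\le N^{1/350},\qquad 1+T(1-\theta)\le c\,q^2(b\rho^4)^r\log N. \tag{3}$$

*Let $\mathcal I$ be any confidence set with $\mathbb P_{\mu,A}(\mu_1\in\mathcal I)\ge1-\alpha$ for all $\mu\in\mathbb R^N$ and $A\in\mathcal A(s,\theta)$. Then*

$$\inf_\mu\ \mathbb P_{\mu,A_0}\left(\mathcal I\subset\Big[\bar y_1\pm\frac{N^{1/50}}{\sqrt{1-\theta}}\Big]\right)\le\alpha+CN^{-c}.$$

The standard deviation of $y_{1,t}$ under $A_0$ is at most $(1-\theta)^{-1/2}$. An honest set must therefore contain points a power of $N$ standard deviations away from the sample mean. For a translation-equivariant procedure this holds at every $\mu$. A procedure that ignores the data and reports the empty set with probability $\alpha$ attains the bound.

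**Corollary 1 (The boundary).** *Fix $r\ge0$ and $\rho=1/2$. Let $\theta\in[1/2,1)$, $4\le b<s$, $s^{r+1}\le N^{1/350}$ and $T\le N$, with $s$ larger than a constant. At $A_0$,*

$$\kappa\asymp1,\qquad \tau\asymp(1-\theta)^{-1},\qquad\psi\asymp b^{r/2}.$$

*Furthermore, with constants depending only on $r$ and $\alpha$:*

1. *If $T\ge Cs^2\psi^2\tau\log N$ and $\eta\le c$, then with probability at least $1-C/T$ the intervals of Algorithm 1 have $1+O(\chi+\eta)$ times the oracle width.*
2. *If $T\le cs^2\psi^2\tau\log N$, the conclusion of Theorem 3 holds.*

Thus the dependence of Theorem 2 on each of $s$, $\psi$, $\tau$ and $\log N$ is optimal. The boundary involves the sparsity $s$ over which honesty is required, although $\theta I$ has only one nonzero entry per row. Adaptation to the true sparsity is therefore impossible.

**Corollary 2 (Spectral stability is not enough).** *Let $s=3$, $b=2$, $\theta=1/2$, $\rho=0.9$, $r=\lceil4\log T\rceil$ and $N\ge T^{1000}$. Then $\|A_0\|_2\le0.95$, and for large $T$ the conclusion of Theorem 3 holds.*

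Lasso theory based on spectral bounds, as in Basu and Michailidis (2015), estimates every equation of this system at a nearly parametric rate. Its first mean is nevertheless beyond honest inference.

The idea of the proof is as follows. Along the chain $x_{l,t}=\theta x_{l,t-1}+(1-\theta)x_{l-1,t-1}+\epsilon_{l,t}$, all roots equal $\theta$. Yet the variance grows with $l$, while the variance of the increments stays bounded. Over a short sample, the far end of the chain seems to have the wrong mean.

We replace each element of the chain by a layer of many series, and each link by many weak random links. A de Bruijn pattern among groups of series keeps the parents of each series almost independent. We then hide every series of this network in a large pool of ordinary ones. A second-moment argument (Ingster and Suslina, 2003), applied layer by layer, shows that the increments of the data cannot reveal the network.

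**Remark 2.** Theorem 3 uses the stationary initial law. ASW start the process at its mean, in which case the first observation already locates $\mu_1$ to within $O_p(1)$. Theorem 1 covers both conventions.

## 6 Conclusion

Sparsity can replace prior bounds on the dependence in inference on high-dimensional means. For well-conditioned regressors, the worst-case price is a sample size of order $s^2\psi^2\tau\log N$. Well above this order, a certified VAR bootstrap is honest and nearly as precise as an oracle. Below it, there are simple systems at which no honest method is informative.

Some questions remain. The lower bound requires $N$ to be a large power of $s$, which we have not optimized, and it matches the upper bound in $\psi$ only for $\psi$ up to a fixed power of $s$. We do not claim that the dependence on $\kappa$ or the condition $\ell^5=o(T)$ is optimal. Unlike ASW, we do not treat weak sparsity or errors with finitely many moments.

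## Appendix A: Preliminary Lemmas

Write $\Delta=\hat A-A$, $e_t=\epsilon_t-\bar\epsilon$ and $\hat\xi=48s\lambda/\hat\kappa$. When $B$ exists, let $u_t=Be_t$.

The first lemma collects Theorem 2.1 and Proposition 2.1 of Chernozhukov et al. (2022) and Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017).

**Lemma A.1.** *Let $z\in\mathbb R^N$ be centered Gaussian with unit variances, and let $F$ be the distribution function of $\|z\|_\infty$.*

1. *Let $X_t$ be independent centered vectors whose entries have sub-gaussian norms at most $C\nu$, with $T^{-1}\sum_t\mathbb EX_tX_t'=\operatorname{Cov}(z)$. Then the distribution function of $\|T^{-1/2}\sum_tX_t\|_\infty$ is uniformly within $C\eta$ of $F$, with $C$ depending on $\nu$.*
2. *If $\tilde z$ is centered Gaussian and $\|\operatorname{Cov}(\tilde z)-\operatorname{Cov}(z)\|_{\max}\le\delta$, then the distribution function of $\|\tilde z\|_\infty$ is uniformly within $C\sqrt\delta\log(2N)$ of $F$.*
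3. *For $t>0$, $F(x+t)-F(x)\le Ct\sqrt{\log(2N)}$.*

**Lemma A.2.** *Let Assumption 1 hold and $\eta\le c$. On an event $\mathcal E$ of probability at least $1-C/T$:*

1. *For all $i,k$, we have $0.9\le\|e_i\|_T/\sigma_{\epsilon,i}\le1.1$ and $|\langle\tilde Y_k,e_i\rangle_T|\le\frac\lambda2\hat d_k\|e_i\|_T$.*
2. *If $B$ exists, then for all $j,k$, we have $|\langle u_j,u_k\rangle_T-\Sigma_{jk}|\le C\sigma_j\sigma_k\sqrt{\ell/T}$ and $|(B\bar\epsilon)_j|\le C\sigma_j\sqrt{\ell/T}$.*

**Lemma A.3.** *Let Assumption 2 hold. On $\mathcal E$, if $\hat\kappa>0$ and $\hat\xi\le1$, then for all $i$,*

$$\sum_k|\Delta_{ik}|\hat d_k\le\hat\xi\|\hat\epsilon_i\|_T,\qquad \big|\|\hat\epsilon_i\|_T-\|e_i\|_T\big|\le\|\hat\epsilon_i\|_T/48 .$$

**Lemma A.4.** *Whenever $B$ and $\hat B$ exist, (2) holds and*

$$\hat u_t-u_t=-B\Delta(\tilde Y_t-J\hat u_t). \tag{A.1}$$

*Under Assumption 2, on $\mathcal E\cap\{\hat\chi\le1/2\}$ the matrix $B$ exists, and*

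$$\|\hat S^{-1}B\Delta\hat D\|_\infty\le2\hat\chi/\sqrt{\hat\tau},\qquad\|\hat u_j-u_j\|_T\le2\hat\chi\hat\sigma_j\quad\text{for all }j.$$

**Lemma A.5.** *Let $(X,\check X)$ be jointly centered Gaussian with covariance matrix $V$, where $\|V\|_2\le1/2$. Then*

$$\mathbb E\exp\langle X,\check X\rangle\le\exp\big(\mathbb E\langle X,\check X\rangle+\|V\|_2\operatorname{tr}V\big).$$

**Lemma A.6.** *Let $h=1-\theta\in(0,1/2]$ and $A_*=\theta I+hR_*$, where $R_*$ is any matrix with $\|R_*\|_2\le\rho<1$. For a given input sequence $w$ of at most polynomial growth, let $x_t=\sum_{k\ge0}A_*^k(w_{t-k}+\epsilon_{t-k})$, with $\epsilon_t$ i.i.d. $N(0,I)$.*

*There are a linear map $\Phi$ and an orthogonal projection $\Pi$ such that a fixed linear bijection takes the increments $(x_t-x_0)_{t=1}^T$ to a $N(\Pi\Phi w,\Pi)$ vector. For random inputs, with $C$ depending only on $\rho$:*

1. *If $w$ is centered and stationary with spectral density at most $vI$, then $\|\operatorname{Cov}(\Pi\Phi w)\|_2\le v$.*
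2. *If $w_t=hg_{t-1}\iota$ for a unit vector $\iota$ and a scalar process $g$ with $\mathbb Eg_t^2\le1/h$, then $\mathbb E\|\Pi\Phi w\|_2^2\le C(1+hT)$.*
3. *If instead $\mathbb E(g_t-g_0)^2\le|t|$, then $\mathbb E\|\Pi\Phi w\|_2^2\le C(1+hT)^2$.*

## Appendix B: Proofs

**Proof of Lemma A.2.** Part 2 and the first claim of part 1 follow from Bernstein's inequality for the independent products, the sub-gaussian tail bound for the means, and a union bound.

For the remaining claim, fix $i,k$. Put $\zeta_t=\epsilon_{i,t}/(\nu\sigma_{\epsilon,i})$, so that $\mathbb Ee^{x\zeta_t}\le e^{x^2/2}$. Let $\bar\zeta_t$ and $\bar Y_{k,t}$ denote averages over the first $t$ observations, and set

$$g_1=0,\qquad g_t=\tfrac{t-1}{t}(Y_{k,t}-\bar Y_{k,t-1})\quad(t\ge2).$$

The sequence $g_t$ is predictable. The updating formulas for sample variances and covariances give

$$\sum_tg_t^2\le T\hat d_k^2,\qquad \sum_t\tilde Y_{k,t}\zeta_t=\sum_tg_t\zeta_t-\sum_{t\ge2}g_t\bar\zeta_{t-1}. \tag{B.1}$$

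We bound the first sum by a scale-free inequality of the type proved for dyadic martingales by Chen et al. (2026). Let $Z_t=\sum_{n\le t}g_n\zeta_n/(\sum_{n\le t}g_n^2)^{1/2}$, with $0/0=0$. Then $Z_t=\sqrt{1-v^2}\,Z_{t-1}+v\zeta_t$ for a predictable $v\in[-1,1]$. Using $e^{x^2/4}=\mathbb Ee^{\gamma x/\sqrt2}$ with $\gamma\sim N(0,1)$,

$$\mathbb E\big[e^{Z_t^2/4}\mid\text{past}\big]\le\frac{1}{\sqrt{1-v^2/2}}\exp\Big(\frac{(1-v^2)Z_{t-1}^2}{4(1-v^2/2)}\Big)\le\exp\Big(\frac{Z_{t-1}^2}4+\frac{v^2}2-\frac{v^2Z_{t-1}^2}8\Big).$$

The right side is at most $e^{Z_{t-1}^2/4}$ if $Z_{t-1}^2\ge4$, and at most $5$ otherwise. Hence $\mathbb Ee^{Z_T^2/4}\le6T$ and $\mathbb P(Z_T^2>8\ell)\le6Te^{-2\ell}$.

For the second sum, write $(\bar\zeta_t)_{t\le T}=H\zeta$. Hardy's inequality gives $\|H\|_2\le2$, and $\operatorname{tr}HH'\le1+\log T\le2\ell$. The same Gaussian linearization yields

$$\mathbb Ee^{\|H\zeta\|_2^2/16}\le\det(I-HH'/8)^{-1/2}\le e^{\ell/4}.$$

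So $\mathbb P(\|H\zeta\|_2^2>36\ell)\le e^{-2\ell}$.

Take a union bound over the $N^2K$ pairs and apply Cauchy–Schwarz in (B.1). With probability at least $1-7/T$,

$$|\langle\tilde Y_k,e_i\rangle_T|\le(\sqrt8+6)\,\nu\sigma_{\epsilon,i}\hat d_k\sqrt{\ell/T}\quad\text{for all }i,k.$$

The claim follows from $\sigma_{\epsilon,i}\le\|e_i\|_T/0.9$. ∎

**Proof of Lemma A.3.** Fix $i$. Let $\delta_k=\Delta_{ik}\hat d_k$, and let $\mathcal S$ be the support of row $i$ of $A$. We have $\hat\epsilon_i=e_i-\delta'\hat D^{-1}\tilde Y$. Convexity of the norm with Lemma A.2.1 gives the left inequality below, and optimality of $\hat A$ gives the right:

$$-\tfrac\lambda2\|\delta\|_1\le\|\hat\epsilon_i\|_T-\|e_i\|_T\le\lambda(\|\delta_{\mathcal S}\|_1-\|\delta_{\mathcal S^c}\|_1). \tag{B.2}$$

Thus $\|\delta\|_1\le4\|\delta_{\mathcal S}\|_1\le4\sqrt s\|\delta\|_2$.

For any vector with $\|\delta\|_1^2\le16s\|\delta\|_2^2$, the definition of $\hat\kappa$ implies $\delta'\hat\Omega\delta\ge\hat\kappa\|\delta\|_2^2$. Taking a coordinate vector shows that $\hat\kappa\le1$. Since $\hat\xi\le1$, it follows that $\lambda\le1/48$ and $8s\lambda^2\le\hat\kappa$.

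The first-order conditions give $|\langle\tilde Y_k,\hat\epsilon_i\rangle_T|\le\lambda\hat d_k\|\hat\epsilon_i\|_T$, which is also true when $\hat\epsilon_i=0$. With Lemma A.2.1 and (B.2),

$$\|\hat\Omega\delta\|_\infty\le\lambda\|\hat\epsilon_i\|_T+\tfrac\lambda2\|e_i\|_T\le\tfrac{3\lambda}2\|\hat\epsilon_i\|_T+\tfrac{\lambda^2}4\|\delta\|_1 .$$

Combine this with $\hat\kappa\|\delta\|_1^2/(16s)\le\delta'\hat\Omega\delta\le\|\delta\|_1\|\hat\Omega\delta\|_\infty$ and $\lambda^2/4\le\hat\kappa/(32s)$. This gives $\|\delta\|_1\le\hat\xi\|\hat\epsilon_i\|_T$. The second claim now follows from (B.2). ∎

**Proof of Lemma A.4.** Note that $I-AJ=\hat B^{-1}+\Delta J$. Averaging (1) gives $(I-AJ)\mu=\bar y-A\bar Y-\bar\epsilon$, while $(I-AJ)\hat\mu=\bar y-\hat A\bar Y+\Delta J\hat\mu$. Subtracting proves (2). Likewise, $(I-AJ)\hat u_t=\hat\epsilon_t+\Delta J\hat u_t$ and $\hat\epsilon_t=e_t-\Delta\tilde Y_t$ prove (A.1).

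Since $\hat\psi,\hat\tau\ge1$, we have $\hat\xi\le\hat\chi\le1/2$. Lemma A.3 then gives

$$\|\hat S^{-1}\hat B\Delta\hat D\|_\infty\le\hat\psi\hat\xi=\hat\chi/\sqrt{\hat\tau},\qquad\|\hat S^{-1}\hat B\Delta J\hat S\|_\infty\le\hat\chi .$$

Hence $I-AJ=\hat B^{-1}(I+\hat B\Delta J)$ is invertible, and $B\Delta=(I+\hat B\Delta J)^{-1}\hat B\Delta$. A Neumann series gives the first bound. The second follows from (A.1), because coordinate $k$ of $\tilde Y-J\hat u$ has $\|\cdot\|_T$-norm at most $\hat d_k\sqrt{\hat\tau}$. ∎

**Proof of Theorem 1.** We may assume $\eta\le c$, and we set $Q_a=0$ for $a\ge1$ and $Q_a=\infty$ for $a\le0$. If $I-AJ$ is singular, Lemma A.4 shows that the algorithm abstains on $\mathcal E$, and we are done. Otherwise define

$$W=\max_j\frac{\sqrt T|(B\bar\epsilon)_j|}{\|u_j\|_T},\qquad W^*=\max_j\frac{|T^{-1/2}\sum_t\gamma_tu_{j,t}|}{\|u_j\|_T}.$$

Apply Lemma A.1.1 to $X_{j,t}=(B\epsilon_t)_j/\sigma_j$. On $\mathcal E$, we have $\|u_j\|_T/\sigma_j=1+O(\sqrt{\ell/T})$ uniformly in $j$. By Lemma A.1.2, rescaling $z$ by such a factor changes $F$ by at most $C\eta$. Lemma A.1.2 also applies to the conditionally Gaussian vector in $W^*$. Writing $\mathbb P^*$ for probability given the sample, we obtain

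$$\sup_x|\mathbb P(W\le x)-F(x)|\le C\eta,\qquad \sup_x|\mathbb P^*(W^*\le x)-F(x)|\le C\eta\ \text{ on }\mathcal E. \tag{B.3}$$

Now work on $\mathcal E\cap\{\hat\chi\le1/2\}$. By Lemma A.4, $\big\|\hat u_j/\hat\sigma_j-u_j/\|u_j\|_T\big\|_T\le4\hat\chi$. A Gaussian union bound gives $\mathbb P^*(|Q^*-W^*|>8\hat\chi\sqrt\ell)\le2Ne^{-2\ell}$. Therefore

$$Q_{\alpha+C\eta}-8\hat\chi\sqrt\ell\le Q_\alpha^*\le Q_{\alpha-C\eta}+8\hat\chi\sqrt\ell. \tag{B.4}$$

By (2) and Lemma A.4,

$$\max_j\frac{\sqrt T|\hat\mu_j-\mu_j|}{\hat\sigma_j}\le(1+2\hat\chi)W+2\hat\chi\sqrt{T/\hat\tau}\,\|\hat D^{-1}(\bar Y-J\hat\mu)\|_\infty .$$

The right side is at most $\hat Q$ whenever $W\le Q_{\alpha+C\eta}$. So all intervals cover on $\mathcal E\cap\{W\le Q_{\alpha+C\eta}\}$, whether or not the algorithm abstains. By (B.3), this event has probability at least $1-\alpha-C\eta$. ∎

**Proof of Theorem 2.** Let $d_k^2=\operatorname{Var}(Y_{k,t})$, $D=\operatorname{diag}(d_k)$ and $S=\operatorname{diag}(\sigma_j)$. Let $\Omega$ be the correlation matrix of $Y_t$. Since $f_j(0)=\sigma_j^2$, we have $\|D^{-1}JS\|_\infty\le\sqrt\tau$.

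*Sample moments.* Take the sum or difference of two coordinates of $D^{-1}(Y_t-J\mu)$. Its path over $t=1,\dots,T$ is linear in i.i.d. sub-gaussian variables. Its covariance matrix has spectral norm at most $4\tau$ and trace at most $4T$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). A quadratic form with matrix $M$ in such variables deviates from its mean by more than $C(\|M\|_F\sqrt x+\|M\|_2x)$ with probability at most $2e^{-x}$. By polarization, a tail bound for the means and a union bound, with probability at least $1-C/T$,

$$\|\hat\Omega-\Omega\|_{\max}+\max_k|\hat d_k/d_k-1|+\|D^{-1}(\bar Y-J\mu)\|_\infty\le C\sqrt{\tau\ell/T}. \tag{B.5}$$

Work on the intersection of this event with $\mathcal E$.

*The certificate.* Taking $M=\Omega$ in the definition of $\hat\kappa$ gives $\hat\kappa\ge\kappa(1-C\chi)\ge\kappa/2$. Thus $\hat\xi\le Cs\lambda/\kappa\le1$. Lemma A.3 yields $\|\hat\epsilon_i\|_T\le2\sigma_{\epsilon,i}$ and

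$$\|S^{-1}B\Delta D\|_\infty\le C\chi/\sqrt\tau,\qquad\|S^{-1}B\Delta JS\|_\infty\le C\chi\le1/2 .$$

So $\hat B=(I-B\Delta J)^{-1}B$ exists, and $\sum_i|\hat B_{ji}|\sigma_{\epsilon,i}\le2\psi\sigma_j$ for all $j$.

By (A.1), the number $x=\max_j\|\hat u_j-u_j\|_T/\sigma_j$ satisfies $x\le C\chi\tau^{-1/2}\{2+\sqrt\tau(2+x)\}$. Hence $x\le C\chi$ and $\hat\sigma_j/\sigma_j=1+O(\chi)$. It follows that $\hat\psi\le C\psi$, $\hat\tau\le C\tau$ and $\hat\chi\le C\chi$.

*The critical value.* By (2), the vector $v=\bar Y-J\hat\mu$ satisfies $v=(\bar Y-J\mu)-JB\bar\epsilon+JB\Delta v$. From (B.5) and Lemma A.2.2,

$$\|D^{-1}v\|_\infty\le C\sqrt{\tau\ell/T}+C\chi\|D^{-1}v\|_\infty,$$

so $\|D^{-1}v\|_\infty\le C\sqrt{\tau\ell/T}$. Since $\hat\chi/\sqrt{\hat\tau}=\hat\psi\hat\xi\le C\chi/\sqrt\tau$, the last term of $\hat Q$ is at most $C\chi\sqrt\ell$. Using (B.4) and $Q_{\alpha-C\eta}\le C\sqrt\ell$,

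$$Q_{\alpha+C\eta}\le\hat Q\le Q_{\alpha-C\eta}+C\chi\sqrt\ell .$$

The variable $\|z\|_\infty$ is a 1-Lipschitz function of a standard Gaussian vector. By Gaussian isoperimetry, differences between its quantiles are at most the corresponding differences between standard normal quantiles. Thus $|Q_{\alpha\pm C\eta}-Q_\alpha|\le C\eta$, which proves the width bound.

Finally, if all intervals cover on our event, then (2) implies $W\le Q_{\alpha-C\eta}+C\chi\sqrt\ell$. By (B.3) and Lemma A.1.3, this has probability at most $1-\alpha+C(\eta+\chi\ell)$. ∎

**Proof of Lemma A.5.** Let $P$ be the permutation matrix that swaps the two halves of $(X,\check X)$, and put $M=V^{1/2}PV^{1/2}$. The expectation equals $\det(I-M)^{-1/2}$. We have $\|M\|_2\le1/2$, $\operatorname{tr}M=2\mathbb E\langle X,\check X\rangle$ and $\operatorname{tr}M^2\le\operatorname{tr}V^2\le\|V\|_2\operatorname{tr}V$. Apply $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, to the eigenvalues of $M$. ∎

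**Proof of Lemma A.6.** Let $\Gamma=\sum_{k\ge0}A_*^k(A_*^k)'$. The map

$$\mathcal Wx=(\Gamma^{-1/2}x_0,\ x_1-A_*x_0,\ \dots,\ x_T-A_*x_{T-1})$$

is a linear bijection of the observed path. We have $\mathcal Wx\sim N(\Phi w,I)$, where

$$\Phi w=\Big(\Gamma^{-1/2}\sum_{k\ge0}A_*^kw_{-k},\ w_1,\dots,w_T\Big).$$

Let $\Pi$ project onto the orthogonal complement of the image of the constant paths under $\mathcal W$. The increments and $\Pi\mathcal Wx$ then determine each other. A constant input shifts the path by a constant, so $\Pi\Phi w=0$ for constant $w$.

As an operator on square-summable sequences, $\Phi$ satisfies $\Phi\Phi^*=I$. This proves part 1.

The singular values of $A_*$ lie in $[1-2h,\,1-(1-\rho)h]$. Hence $\Gamma\succeq\sum_k(1-2h)^{2k}I\succeq I/(4h)$. For $w_t=hg_{t-1}\iota$, Minkowski's inequality gives

$$\mathbb E\|\Phi w\|_2^2\le4h^3\Big(\sum_{k\ge0}\{1-(1-\rho)h\}^k\,(\mathbb Eg_{-k-1}^2)^{1/2}\Big)^2+h^2\sum_{t=0}^{T-1}\mathbb Eg_t^2 .$$

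Part 2 is immediate. For part 3, first replace $g_t$ by $g_t-g_0$, and then use $\sum_k\{1-(1-\rho)h\}^k\sqrt{k+1}\le Ch^{-3/2}$. ∎

**Proof of Theorem 3.** We may assume that $N$ is large. Put

$$\delta=\tfrac1{50},\quad h=1-\theta,\quad m=qb^r,\quad a=\frac1{q(\rho\sqrt b)^r},\quad v=qa^2,\quad\beta=\frac{a^2(1+hT)}{\rho^{2r}} .$$

Condition (3) says that $v$ is smaller than a constant of our choice, that $m\le N^{\delta/7}$, and that $\beta\le c\log N$. It implies $1+hT\le m^2\log N$. Note also that $vm=\rho^{-2r}$.

Let $G=m^p$ be the smallest power of $m$ that is at least $N^\delta$, so $G\le N^{8\delta/7}$. Set $n=\lceil N^{3\delta}\rceil$, $L=\lceil N^{18\delta}\rceil$ and $M=\lceil N^{25\delta}\rceil$. Write $[m]=\{1,\dots,m\}$.

*Step 1: a random coefficient matrix.* A *site* is a triple $(l,g,i)$ with layer $l\in\{0,\dots,L\}$, group $g=(g_1,\dots,g_p)\in[m]^p$ and index $i\in[n]$. There are at most $N^{23\delta}$ sites. Assign to each site its own *pool* of $M$ trees of $A_0$. This is possible because a tree has fewer than $2m$ vertices and $2mMN^{23\delta}<N$.

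Make the following choices independently.

- In each pool, mark one tree uniformly at random.
- For each site $(l,g,i)$ with $l\ge1$ and each *slot* $j\in[m]$, choose as its $j$th *parent* the site $(l-1,(g_2,\dots,g_p,j),i')$, with $i'$ uniform on $[n]$.

Allot $q$ of the $m$ slots to each leaf of the marked tree, in a fixed way. Form $A$ from $A_0$ as follows. For every slot, put the coefficient $ha$ in the row of its leaf and the column of the root of the parent's marked tree. Finally, put the coefficient $hN^{-\delta/4}$ in row 1 and the column of the root of the marked tree of a fixed site $e_0$ in layer $L$.

Every row has at most $s$ nonzero entries. The matrix $A-\theta I$ is nilpotent because its graph is acyclic. Thus $A\in\mathcal A(s,\theta)$ for every realization. Below, $x_t=y_t-\mu$.

*Step 2: the marked roots.* Fix $A$. Let $\varphi$ be the filter with frequency response $he^{-i\omega}/(1-\theta e^{-i\omega})$, and let $f(\omega)=|1-\theta e^{i\omega}|^{-2}$. Since $1/f=h^2+\theta|1-e^{i\omega}|^2$,

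$$|\varphi|^2=h^2f\le1,\qquad\frac f{1-|\varphi|^2}=\frac1{\theta|1-e^{i\omega}|^2}. \tag{B.6}$$

Write $x_e$ for the process at the marked root of site $e$. Substitute down the tree and use $(\rho/\sqrt b)^ra=1/m$. This gives

$$x_e=\zeta_e+\varphi^{r+1}\,\frac1m\sum_{j=1}^mx_{\mathrm{parent}_j(e)},$$

with no sum in layer 0. Here $\zeta_e$ is built from the errors of the marked tree itself. The $\zeta_e$ are independent Gaussian processes with spectral density $f\sum_{k=0}^r\rho^{2k}|\varphi|^{2k}$, which lies between $f$ and $Cf$. For $e$ in layer $l$, iteration gives

$$x_e=\sum_{k=0}^l\varphi^{(r+1)k}\sum_{e'}\pi_k(e')\,\zeta_{e'}, \tag{B.7}$$

where $\pi_k$ is the distribution of the ancestor of $e$ reached through $k$ uniformly chosen slots.

For $k\le p$, different sequences of slots lead to different groups, so $\|\pi_k\|_2^2=m^{-k}$. For $k\ge p$, every group has mass $1/G$, so $\|\pi_k\|_2^2\le1/G$. A layer has $nG$ sites, so always $\|\pi_k\|_2^2\ge1/(nG)$.

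Split (B.7) into a *near* part, with $k<p$, and a *far* part, with $k\ge p$. The near part has spectral density at most $Cf$ and variance at most $C/h$. By (B.6), the far part has spectral density at most $C/(G|1-e^{i\omega}|^2)$. Integrating against $|1-e^{it\omega}|^2$ gives

$$\mathbb E(x^{\rm far}_{e,t}-x^{\rm far}_{e,0})^2\le C|t|/G. \tag{B.8}$$

*Step 3: one marked tree.* Fix a site $(l,g,i)$ with $l\ge1$. Given the paths in the lower layers and the choice of parents, its marked tree follows the model of Lemma A.6. The input $w_t$ equals, at each leaf, $ha$ times the sum of the lagged root processes of that leaf's $q$ parents.

Let $X=\Pi\Phi w$. Let $\check X$ be the same vector for an independent second choice of the $m$ parents, with the same lower layers. We claim that, averaging over all the randomness,

$$\mathbb E\exp\langle X,\check X\rangle\le CN^\delta. \tag{B.9}$$

Condition first on all markings and parent choices, including the second choice. Then $(X,\check X)$ is centered Gaussian; call its covariance matrix $V$. Split both vectors into near and far parts, according to the split of the parents' processes. The near parts are independent of the far parts, because they use errors from different layers.

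By (B.8), Lemma A.6.3 and the triangle inequality over slots,

$$\mathbb E\|X^{\rm far}\|_2^2\le\frac{Cm^2a^2(1+hT)^2}G\le\frac{Cv\,m^6\log^2N}{N^\delta}\le v .$$

Now consider the near parts. At depth $k<p$, the ancestors of a slot-$j$ parent lie in groups of the form

$$(g_{k+2},\dots,g_p,\,j,\,j_1,\dots,j_k).$$

These groups are different for different $j$. Hence near parts belonging to different slots are independent, both within and across the two choices. This has three consequences.

- The near inputs at different leaves are independent, each with spectral density at most $Ch^2a^2qf\le Cv$. By Lemma A.6.1, $\|\operatorname{Cov}(X^{\rm near})\|_2\le Cv$.
- By Lemma A.6.2, each slot contributes at most $Ca^2(1+hT)$ to $\mathbb E\|X^{\rm near}\|_2^2$.
- Slot $j$ contributes to $\mathbb E\langle X^{\rm near},\check X^{\rm near}\rangle$ only if its two parents have a common ancestor at some depth $0\le k<p$. Let $\mathcal K$ be the number of such slots.

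The same bounds hold for $\check X$. Altogether,

$$\|V\|_2\le Cv\le\tfrac12,\qquad\operatorname{tr}V\le Cma^2(1+hT),\qquad\mathbb E\langle X,\check X\rangle\le C\beta\mathcal K+1 .$$

Since $vm=\rho^{-2r}$, we have $\|V\|_2\operatorname{tr}V\le C\beta$. Lemma A.5 therefore bounds the conditional expectation of $\exp\langle X,\check X\rangle$ by

$$\exp\{C\beta(\mathcal K+1)+1\}\le3N^{\delta(\mathcal K+1)},$$

provided $c$ in (3) is small enough.

It remains to average over $\mathcal K$. The two lineages of a slot can meet before depth $p$ only along the same sequence of slots, because the group records that sequence. There are at most $G$ sequences of length less than $p$. For each, the lineages first meet at its end with probability at most $1/n$. So each slot is counted in $\mathcal K$ with probability at most $G/n$. These events are independent across slots, since they depend on choices made in disjoint groups. Thus

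$$\mathbb EN^{\delta\mathcal K}\le(1+N^\delta G/n)^m\le\exp(mGN^\delta/n)\le3,$$

which proves (B.9).

*Step 4: the increments reveal nothing.* Let $\mathbb P_1$ be the law of the increments $(y_t-y_0)_{t=1}^T$, averaged over the random matrix $A$. Let $\mathbb P_0$ be their law under $A_0$. Neither depends on $\mu$. Under $\mathbb P_0$, all trees and coordinate 1 are independent. Layer 0 and the unused coordinates have the same law under both.

For $l\ge1$, let $\mathcal F_{l-1}$ contain all choices and all complete paths in the layers below $l$. Given $\mathcal F_{l-1}$, the pools of layer $l$ are independent. By Lemma A.6, the likelihood ratio of one pool with respect to $\mathbb P_0$ is $M^{-1}\sum_{k=1}^M\mathcal L_k$. Here $\mathcal L_k$ is the likelihood ratio of the mixture of $N(X,\Pi)$ over parent choices against $N(0,\Pi)$, evaluated at tree $k$.

Under the null law, the $\mathcal L_k$ are i.i.d. with mean one and second moment $\mathbb E[\exp\langle X,\check X\rangle\mid\mathcal F_{l-1}]$. The chi-square divergence of the pool is at most this second moment divided by $M$. It bounds the Kullback–Leibler divergence, whose expectation is therefore at most $CN^\delta/M$ by (B.9).

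Given all layers, coordinate 1 follows the scalar case of Lemma A.6 with input $hN^{-\delta/4}x_{e_0,t-1}$. By parts 2 and 3 of that lemma and (B.8), its expected divergence is at most

$$CN^{-\delta/2}\{(1+hT)+(1+hT)^2/G\}\le CN^{-3\delta/14}\log N .$$

Apply the chain rule over the layers and then coordinate 1. By convexity, conditioning on $\mathcal F_{l-1}$ in place of the earlier increments can only increase each term. Hence

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le CN^{23\delta}N^{\delta}/M+CN^{-3\delta/14}\log N\le CN^{-c}. \tag{B.10}$$

*Step 5: the level is far from the mean.* By (B.7), for every realization of $A$ the spectral density of $x_{1,t}$ is at least

$$\frac{N^{-\delta/2}}{nG}\,f\,|\varphi|^2\sum_{k=0}^L|\varphi|^{2(r+1)k}.$$

Let $L'=(L+1)(r+1)$. For $|\omega|\le h/\sqrt{L'}$ we have $|\varphi|^{-2}\le1+1/L'$. On this range $|\varphi|^{2L'}\ge1/3$ and $f\ge1/(2h^2)$. Integrating, and using $r\le\log_2N$,

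$$\operatorname{Var}(x_{1,0})\ge\frac{cN^{-\delta/2}}{nGh}\sqrt{\frac{L+1}{r+1}}\ge\frac{N^{4\delta}}h .$$

*Step 6: conclusion.* Let $\mathcal H$ be the event $\{\mathcal I\subset[y_{1,0}\pm2N^\delta/\sqrt h]\}$. If $\mathcal H$ occurs and $\mathcal I$ covers $\mu_1$, then $|x_{1,0}|\le2N^\delta/\sqrt h$. By Step 5 and the coverage assumption, for all $\mu$ and all realizations of $A$,

$$\mathbb P_{\mu,A}(\mathcal H)\le\alpha+CN^{-\delta}.$$

Now draw $\mu\sim N(0,\varsigma^2I)$ independently of everything else, and let $\varsigma\to\infty$ with $N$ and $T$ fixed. Since $y_0=\mu+x_0$, the law of $(y_0,\text{increments})$ approaches $N(0,\varsigma^2I)\otimes\mathbb P_1$ in total variation under the random $A$. Under $A_0$ it approaches $N(0,\varsigma^2I)\otimes\mathbb P_0$. By (B.10) and Pinsker's inequality,

$$\inf_\mu\mathbb P_{\mu,A_0}(\mathcal H)\le\alpha+CN^{-c}.$$

Under $A_0$, we have $\operatorname{Var}(\bar y_1-y_{1,0})\le4/h$. So $|\bar y_1-y_{1,0}|\le N^\delta/\sqrt h$ with probability at least $1-4N^{-2\delta}$. On that event, $\mathcal I\subset[\bar y_1\pm N^\delta/\sqrt h]$ implies $\mathcal H$. ∎

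**Proof of Corollary 1.** The spectral density matrix at $A_0$ is $f\,(I-\varphi R)^{-1}\{(I-\varphi R)^{-1}\}^*$. It lies between $f(1+\rho)^{-2}I$ and $f(1-\rho)^{-2}I$. Hence $\kappa\asymp1$, $\tau\asymp1/h$ and $\sigma_j\asymp1/h$. Also $B=h^{-1}(I-R)^{-1}$, and

$$\|(I-R)^{-1}\|_\infty=\sum_{k=0}^r(\rho\sqrt b)^k\asymp b^{r/2}.$$

This gives $\psi\asymp b^{r/2}$. Since $T\le N$, we have $\ell\asymp\log N$.

The correlation matrix of $\Sigma$ has eigenvalues bounded below. By Sudakov's inequality and Gaussian concentration, $Q_\alpha\asymp\sqrt\ell$. Part 1 therefore follows from Theorem 2.

For part 2, note that $q(b\rho^2)^r\ge q$, $qb^r\le s^{r+1}$ and $q^2(b\rho^4)^r\asymp s^2\psi^2$. Thus (3) holds. ∎

**Proof of Corollary 2.** We have $\|A_0\|_2\le\theta+(1-\theta)\rho=0.95$. With $q=2$,

$$q(b\rho^2)^r=2\cdot1.62^r\to\infty,\qquad qb^r\le4T^{2.78},\qquad(b\rho^4)^r=1.3122^r\ge T^{1.08}.$$

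Since $N^{1/350}\ge T^{2.85}$, condition (3) holds for large $T$. ∎
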